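\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{assu}{Assumption}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{\Large\bf Smoothness and Singularity of the Value Function for Optimal Consumption with L\'evy Returns and a Borrowing Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with a smooth, concave, nonnegative utility of consumption and wealth trades a bond and one stock. Her stock position is capped by a smooth, increasing, concave function of wealth. Returns follow a L\'evy process whose jump density is lower semicontinuous and bounded by $C|z|^{-3}$. Under Inada, strict concavity and growth conditions, we prove that the value function is $C^2$ at every positive wealth level, with at most one exception, as soon as returns have a Brownian part or infinitely many jumps. The jumps may have arbitrarily low order. With finitely many jumps and no Brownian part, the conclusion can fail. The exceptional level is the one at which the cap meets the solvency bound. The value function is $C^2$ there too if there is a Brownian part or the small jumps are stable-like with index above one. If returns have order at most one, as in the variance gamma and normal inverse Gaussian models, smoothness fails at that level for sufficiently impatient power investors with low risk aversion.
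\end{abstract}

\section{Introduction}

Merton (1971) expresses optimal consumption and investment through derivatives of the value function. For general preferences there is no closed form, and the existence of these derivatives has to be proved. When the stock is a geometric Brownian motion, this is well understood. Federico, Gassiat, and Gozzi (2015) treat utility that depends on current wealth. Zariphopoulou (1994) and Vila and Zariphopoulou (1997) treat borrowing constraints, and Strulovici and Szydlowski (2015) treat one-dimensional problems with volatility bounded away from zero. Tian and Zhu (2022), our starting point, prove $C^2$ smoothness for a general consumption-wealth utility and a general concave borrowing limit. Tian, Tian, Zhou, and Zhu (2025) obtain it for Epstein--Zin utility.

Much less is known when prices jump. Kallsen (2000) and Nutz (2012) solve L\'evy models in which homogeneity determines the dependence on wealth. For general utility, Benth, Karlsen, and Reikvam (2001) obtain viscosity solutions. Kramkov and S\^{\i}rbu (2006) prove twice differentiability in semimartingale markets, but for terminal wealth, without trading constraints, and under bounded relative risk aversion and a structural condition on the market. In discrete time, Santos (1991) requires interior optimal paths.

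In a pure-jump market the Brownian proofs have no counterpart. They solve the Hamilton--Jacobi--Bellman (HJB) equation, or its dual, for a second derivative, and the equation no longer contains one. Nonlocal elliptic theory, such as Caffarelli and Silvestre (2011), yields slightly more derivatives than the order of the jumps. For the variance gamma process that order is zero. Moreover, the investor controls the size of the jumps and can switch them off. This paper asks whether smoothness survives in this situation, in particular at the wealth levels where the constraint starts or stops binding.

We give two answers, under Assumptions \ref{as:market} and \ref{as:utility} below. The hypotheses on utility and on the limit are essentially those of Tian and Zhu (2022). The jump measure has a lower semicontinuous density bounded by $C|z|^{-3}$.

Theorem \ref{thm:smooth} shows that \emph{infinitely many jumps, however weak, suffice}. If returns have a Brownian part or infinite activity, then the value function is $C^2$ except possibly at one explicit wealth level $x_0$. We need no symmetry, no scaling condition, and no information on the shape of the constrained region. Proposition \ref{prop:finite} shows that the conclusion can fail with finite activity.

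The proof uses concavity where earlier proofs use ellipticity. We first bound the second derivative, using consumption to close the gap between two nearby wealth levels. We then compare its upper and lower limits by doubling variables, as in Crandall, Ishii, and Lions (1992). The usual quadratic penalty is of no use here, because the optimal portfolio is only known to be continuous. Our penalty is the concavity gap of the value function itself. That such a gap is controlled along optimal paths is the value-loss idea of turnpike theory (McKenzie, 1976).

Theorem \ref{thm:corner} concerns the remaining point. A possible crash imposes a solvency bound on the stock position (Liu, Longstaff, and Pan, 2003), and $x_0$ is the wealth at which this bound meets the borrowing limit. The value function is $C^2$ at $x_0$ if there is a Brownian part or the small jumps are stable-like with index above one. If returns have order at most one and the constraint binds strictly at $x_0$, it is not. In every such market, smoothness does fail for sufficiently impatient power investors with low risk aversion.

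Two related results concern other control problems. Alili and Kyprianou (2005) show that first-order smooth fit for the American put depends on the small-time behavior of the L\'evy process. Chen and Qian (2026) use concavity to obtain second-order regularity in singular control of uniformly elliptic diffusions.

Section \ref{sec:model} sets out the model. Sections \ref{sec:smooth} and \ref{sec:corner} state the two theorems. Section \ref{sec:examples} applies them to standard specifications, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model Setup}\label{sec:model}

The bond pays interest $r\ge0$. The stock follows
\[
dS_t=S_{t-}(r\,dt+dR_t),\qquad dR_t=m\,dt+\sigma\,dB_t+\int z\,\widetilde N(dt,dz).
\]
Here $m>0$ is the risk premium, $\sigma\ge0$, $B$ is a Brownian motion, and $\widetilde N$ is an independent compensated Poisson measure with intensity $n(z)\,dz\,dt$. The filtration is the augmented one that they generate.

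\begin{assu}\label{as:market}
\begin{enumerate}
\item The density $n\ge0$ vanishes on $(-\infty,-1]$, is lower semicontinuous away from $0$, and satisfies $\int_{|z|<1}z^2n\,dz<\infty$ and $n(z)\le C|z|^{-3}$.
\item The borrowing limit $g\in C^2([0,\infty))$ is nondecreasing and concave, with $g(0)>0$.
\end{enumerate}
\end{assu}

Let $\kappa\in[0,1]$ be the largest possible proportional loss, that is, the least $\kappa\ge0$ such that $n=0$ on $(-\infty,-\kappa)$. A position $\pi\ge0$ keeps wealth $x$ nonnegative after every jump exactly when $\kappa\pi\le x$. The effective limit is therefore
\[
G(x)=\min\{g(x),x/\kappa\},\qquad\text{with }G=g\text{ if }\kappa=0.
\]
By concavity, the equation
\begin{equation}\label{eq:x0}
\kappa g(x_0)=x_0
\end{equation}
has at most one positive root, and at that root $g'(x_0)<1/\kappa$. Put $\cO=(0,\infty)\setminus\{x_0\}$, or $\cO=(0,\infty)$ if there is no root. Then $G$ is concave, nondecreasing, and $C^2$ on $\cO$.

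The set $\mathcal A(x)$ consists of the predictable pairs $(c,\pi)$, with $c\ge0$ locally integrable, for which
\[
dX_t=(rX_t-c_t)\,dt+\pi_t\,dR_t,\qquad X_0=x,
\]
satisfies $X\ge0$ and $0\le\pi_t\le G(X_{t-})$ for almost every $(t,\omega)$.\footnote{Allowing short sales does not change the value function. See the remark after Lemma \ref{lem:C1}.} The value function is
\[
V(x)=\sup_{(c,\pi)\in\mathcal A(x)}E\int_0^\infty e^{-\delta t}f(c_t,X_t)\,dt .
\]

\begin{assu}\label{as:utility}
\begin{enumerate}
\item The utility $f:[0,\infty)^2\to[0,\infty)$ is continuous, concave and nondecreasing. It is constant on every segment on which it is affine.
\item On $(0,\infty)^2$, $f$ is $C^2$, with $f_{cc}<0$, $f_c(0+,x)=\infty$ and $f_c(\infty,x)=0$.
\item There are $0<\gamma<q<1$ such that $f(c,x)\le C(1+c^\gamma+x^\gamma)$ and
\[
\delta>qr+\sup_{k\ge0,\ \kappa k\le1}\Big\{qmk-\tfrac12q(1-q)\sigma^2k^2+\int[(1+kz)^q-1-qkz]\,n\,dz\Big\}.
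\]
\end{enumerate}
\end{assu}

Part 1 covers both a strictly concave $f$ and a strictly concave utility of consumption alone. The discount condition holds for some $q$ if $\kappa>0$ and $\delta>r+m/\kappa$. It also does if $\sigma>0$ and Merton's condition $\delta>\gamma r+\gamma m^2/(2\sigma^2(1-\gamma))$ holds.

For $x,\zeta>0$, let $p(x,\zeta)=\max_{c\ge0}\{f(c,x)-c\zeta\}$, and let $I(x,\zeta)>0$ be the maximizer. The function $I$ is $C^1$ with $I_\zeta<0$. Hence $p$ is $C^2$ and strictly convex in $\zeta$. Finally, write
\[
\cL^\pi\phi(x)=m\pi\phi'(x)+\tfrac12\sigma^2\pi^2\phi''(x)+\int[\phi(x+\pi z)-\phi(x)-\pi z\phi'(x)]\,n(z)\,dz .
\]

\section{Smoothness property of the value function}\label{sec:smooth}

\begin{theorem}\label{thm:smooth}
Under Assumptions \ref{as:market} and \ref{as:utility}, $V\in C^1((0,\infty))$ and $V'$ is locally Lipschitz on $\cO$. Suppose in addition that
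\begin{equation}\label{eq:active}
\sigma>0\qquad\text{or}\qquad\int n(z)\,dz=\infty .
\end{equation}
Then $V\in C^2(\cO)$, and at every $x\in\cO$,
\begin{equation}\label{eq:HJB}
\delta V(x)=\max_{0\le\pi\le G(x)}\cL^\pi V(x)+p(x,V'(x))+rxV'(x).
\end{equation}
On $\cO$, the maximizer $\pi^*(x)$ is unique, positive and continuous, and $c^*(x)=I(x,V'(x))$ is $C^1$. An optimal strategy exists. Every optimal strategy equals $(c^*,\pi^*)(X_{t-})$ for almost all $(t,\omega)$ with $X_{t-}\in\cO$.
\end{theorem}

The idea is the following. Formally, $A=-V''$ solves the equation obtained by differentiating \eqref{eq:HJB} twice. The coefficients of that equation are discontinuous where the constraint starts to bind. However, after one jump of size above $\varepsilon$ wealth has a density, so the expected value of $A$ after that jump is continuous in initial wealth. A discontinuity of $A$ must therefore be built up before the first such jump. With infinite activity, the waiting time tends to zero with $\varepsilon$.

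This reasoning needs $A$ to be bounded and the investor to hold the stock. Lemma \ref{lem:C11} provides both. It also needs nearby optimal paths to stay close, which the concavity gap provides.

Condition \eqref{eq:active} cannot be dropped.

\begin{Prop}\label{prop:finite}
Let $n$ satisfy Assumption \ref{as:market}, vanish on $(0,\infty)$, and have finite positive mass. Let $\sigma=0$, and suppose that
\[
m+\int z\,[(1+kz)^{-1/2}-1]\,n\,dz=0\quad\text{for some }k\in(0,1/\kappa),
\]
as is the case for all small $m>0$. Then there are a constant limit $g$, and $\delta$ and $f(c,x)=u(c)+v(x)$ satisfying Assumption \ref{as:utility}, such that $V''$ has a jump at a point of $\cO$.
\end{Prop}

In this example the constraint starts to bind at a level where optimal wealth stays at rest until the next jump.

\section{The Exceptional Wealth Level}\label{sec:corner}

At $x_0$ the effective limit has a corner, although $g$ is smooth. Whether the corner shows in $V''$ depends on the order of the small jumps.

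We call the jumps \emph{stable-like with index $\alpha\in(1,2)$} if
\begin{equation}\label{eq:stable}
\int_{|z|<1}|z|\,|n(z)-n_\alpha(z)|\,dz<\infty,\qquad n_\alpha(z)=C_\pm|z|^{-1-\alpha}\ \text{ for }\pm z>0,
\end{equation}
where $C_\pm\ge0$ and $C_++C_->0$. We say that returns have \emph{order at most one} if
\begin{equation}\label{eq:order}
\sigma=0\quad\text{and}\quad\sup_{0<\varepsilon<1}\Big\{\frac1\varepsilon\int_{|z|\le\varepsilon}z^2n\,dz+\Big|\int_{|z|>\varepsilon}z\,n\,dz\Big|\Big\}<\infty .
\end{equation}
Every return process of finite variation satisfies \eqref{eq:order}.

When $\sigma=0$, the function $\pi\mapsto\cL^\pi V(x_0)\in[-\infty,\infty)$ is well defined and concave, because $V$ is concave and $C^1$. The constraint \emph{binds strictly} at $x_0$ if this function is finite and has a positive left derivative at $G(x_0)$.

\begin{theorem}\label{thm:corner}
Let Assumptions \ref{as:market} and \ref{as:utility} hold, and let \eqref{eq:x0} have a positive root $x_0$.
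\begin{enumerate}
\item[(a)] If $\sigma>0$, or if \eqref{eq:stable} holds with $\alpha\in(1,2)$, then $V\in C^2((0,\infty))$.
\item[(b)] If \eqref{eq:order} holds and the constraint binds strictly at $x_0$, then $V$ is not $C^2$ on any neighborhood of $x_0$.
\item[(c)] Let \eqref{eq:order} hold, and let $f=c^\gamma/\gamma$, where $\gamma\in(0,1)$ satisfies
\begin{equation}\label{eq:bold}
m+\int z\,[(1+z/\kappa)^{\gamma-1}-1]\,n\,dz>0 .
\end{equation}
Then, for all sufficiently large $\delta$, $V$ is not $C^2$ on any neighborhood of $x_0$. Inequality \eqref{eq:bold} holds for all $\gamma$ close to $1$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:bold} says that, without the limit $g$, the solvency bound would bind strictly for this investor.

The two theorems have different thresholds for a simple reason. An ordinary switch between the constrained and unconstrained regions puts a bounded, discontinuous term into the equation for $V''$. Any infinite activity absorbs such a term. A strictly binding corner puts a point mass into that equation, and noise of order at most one cannot absorb it.

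\section{Examples and Implications}\label{sec:examples}

\subsection{Return specifications}

If the log price has L\'evy density $\varrho$, then $n(z)=\varrho(\log(1+z))/(1+z)$. The models below satisfy Assumption \ref{as:market} provided that $\varrho(y)=O(e^{-|y|})$ as $y\to-\infty$ and $\varrho(y)=O(e^{-2y})$ as $y\to\infty$. They all have $\kappa=1$. Thus $x_0=L/(1-k)$ for the limit $g(x)=kx+L$ with $0\le k<1$.

The CGMY model of Carr, Geman, Madan, and Yor (2002) has $n(z)=C|z|^{-1-Y}+O(|z|^{-Y})$ near zero. The variance gamma model is the case $Y=0$, and the normal inverse Gaussian model has the same expansion with $Y=1$. The theorems give the following table.

\begin{center}
\begin{tabular}{lll}
\hline
Returns & Away from $x_0$ & Near $x_0$\\
\hline
Jump-diffusion with $\sigma>0$ & $C^2$ & $C^2$\\
CGMY with $1<Y<2$ & $C^2$ & $C^2$\\
Normal inverse Gaussian & $C^2$ & not $C^2$ for some power investors\\
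CGMY with $0<Y\le1$ & $C^2$ & not $C^2$ for some power investors\\
Variance gamma & $C^2$ & not $C^2$ for some power investors\\
\hline
\end{tabular}
\end{center}

For $n=0$ and $\sigma>0$ there is no exceptional level, and we recover the Brownian smoothness result.

\subsection{Preference specifications}

Subject to the discount condition, Assumption \ref{as:utility} covers the power utility $c^\gamma/\gamma$. It covers the additive utility $c^a+\beta x^b$ with $\beta>0$ and any $a,b\in(0,1)$, so wealth may be a luxury. It also covers the multiplicative utility $c^ax^b$ with $a,b>0$ and $a+b<1$.

\subsection{The marginal propensity to consume}

Since $f_c(c^*(x),x)=V'(x)$, consumption is $C^1$ on an interval exactly when $V$ is $C^2$ there. Under \eqref{eq:active}, the marginal propensity to consume is therefore continuous at every level other than $x_0$ where the constraint starts or stops binding. In cases (b) and (c) of Theorem \ref{thm:corner}, consumption fails to be $C^1$ at $x_0$. The location of this point does not depend on preferences.

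\section{Conclusion}\label{sec:conclusion}

Within the class of markets and utilities studied here, second-order smoothness under a borrowing constraint does not rest on Brownian noise. Infinite activity is enough at all wealth levels but one. At the remaining level, the standard pure-jump models divide at order one. We have not treated singular jump measures, the behavior at $x_0$ of pure-jump returns that satisfy neither \eqref{eq:stable} nor \eqref{eq:order}, or the shape of the constrained region.

\renewcommand{\theequation}{A-\arabic{equation}}\setcounter{equation}{0}
\section*{Appendix: Proofs}

The letter $C$ denotes constants that may change from line to line. We often use the fact that, for $\pi>0$, the jump $s=\pi z$ of wealth has L\'evy density at most $C\pi^2|s|^{-3}$.

\begin{Prop}\label{prop:basic}
On $(0,\infty)$, $V$ is finite, strictly increasing and strictly concave. An optimal strategy exists.
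\end{Prop}

\pf By the discount condition, a large multiple of $(1+x)^q$ is a nonnegative supersolution of the HJB equation for the utility $c^q+x^q$. By It\^o's formula, $E\int e^{-\delta t}(c_t^q+X_t^q)\,dt$ is bounded over $\mathcal A(x)$. Hence $V$ is finite, and the family $f(c,X)$ is uniformly integrable for $e^{-\delta t}dt\otimes P$. Concavity of $V$ follows from that of $f$ and $G$.

Since $\pi\le C(1+X_-)$, the process $e^{-at}(1+X_t)+\int_0^te^{-as}c_s\,ds$ is a supermartingale for a large constant $a$. So $c$ and $\pi$ are bounded in a weighted $L^1$ space, and $\sup_{t\le T}X_t$ is bounded in probability, uniformly over $\mathcal A(x)$. By Koml\'os' theorem and concavity, some maximizing sequence $(c^j,\pi^j)$ converges almost everywhere to a pair $(c,\pi)$.

The bound on $\sup X$ gives $\int_0^T|\pi^j-\pi|^2dt\to0$ in probability. Along a subsequence, the stochastic integrals therefore converge locally uniformly, almost surely. Fatou's lemma for consumption gives $X\ge\limsup_jX^j$. Since $G$ and $f$ are nondecreasing, $(c,\pi)$ is admissible, and it is optimal by uniform integrability.

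Extra wealth can be partly saved and partly consumed on top of an optimal strategy, so $V$ is strictly increasing. Suppose that $V$ is affine on $[x_1,x_2]$. Then, almost everywhere, $f$ is affine on the segment joining the two optimal pairs $(c,X)$. It is constant on that segment, so $V(x_1)=V(x_2)$ and $x_1=x_2$. \qed

We use the standard dynamic programming principle (see Fleming and Soner, 2006): for stopping times $\tau$ that may depend on the strategy,
\[
V(x)=\sup_{\mathcal A(x)}E\Big[\int_0^\tau e^{-\delta t}f(c_t,X_t)\,dt+e^{-\delta\tau}V(X_\tau)\Big].
\]
It needs no measurable selection here, because $V$ is continuous on $(0,\infty)$ and $\mathcal A(x)$ increases with $x$. For a supergradient $\zeta$ of $V$ at $x$, put
\[
J(x,\pi;\zeta,\beta)=m\pi\zeta+\tfrac12\sigma^2\pi^2\beta+\int[V(x+\pi z)-V(x)-\pi z\zeta]\,n\,dz .
\]
The integral lies in $[-\infty,0]$. If $\beta\le0$, then $J$ is concave in $\pi$ and vanishes at $\pi=0$.

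\begin{lemma}\label{lem:visc}
Let $\phi$ be $C^2$ near $x>0$, with $\phi(x)=V(x)$, $\phi'(x)=\zeta$ and $\phi''(x)=\beta$.
\begin{enumerate}
\item[(i)] If $\phi\le V$ near $x$, then $\delta V(x)\ge p(x,\zeta)+rx\zeta+J(x,\pi;\zeta,\beta)$ for all $\pi\in[0,G(x)]$.
\item[(ii)] If $\phi\ge V$ near $x$, then the reverse inequality holds for some $\pi\in[0,G(x)]$.
\end{enumerate}
\end{lemma}

\pf Let $\psi_\varepsilon$ equal $\phi$ on $(x-\varepsilon,x+\varepsilon)$ and $V$ elsewhere. In case (ii), add $\varepsilon\min\{(y-x)^2,1\}$. Since jumps have a density, $\cL^\pi\psi_\varepsilon(y)$ is jointly continuous for $y$ near $x$ and $0\le\pi\le G(y)$.

For (i), use constant controls $c$ and $\pi<G(x)$ for a short time, stopped on leaving a small neighborhood of $x$. Dynkin's formula gives the inequality with $\cL^\pi\psi_\varepsilon(x)$ in place of $J$. Continuity extends it to $\pi=G(x)$. Now let $\varepsilon\downarrow0$.

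For (ii), suppose that $\delta\psi_\varepsilon-p(y,\psi_\varepsilon')-ry\psi_\varepsilon'-\max_\pi\cL^\pi\psi_\varepsilon$ is positive at $x$. It is then bounded below by a positive constant on a small interval around $x$. Outside that interval, so is $\psi_\varepsilon-V$. Dynkin's formula up to the exit time shows that every strategy loses a fixed amount, contrary to dynamic programming. So (ii) holds with $\max_\pi\cL^\pi\psi_\varepsilon(x)$ in place of $J$. As $\varepsilon\downarrow0$, these continuous functions of $\pi$ decrease to $J$ on a compact interval. Their maxima therefore decrease to the maximum of $J$, which is attained. \qed

In particular, \eqref{eq:HJB} holds wherever $V$ has a second-order expansion. By concavity, this is almost everywhere.

The first part of the next lemma adapts an argument of Xu and Yi (2016) and Tian and Zhu (2022). The second is a one-sided form of the smoothing in Krylov (2000).

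\begin{lemma}\label{lem:C1}
$V$ is $C^1$ on $(0,\infty)$. Moreover, let $W(x)=\int V(x+s)\rho_\varepsilon(s)\,ds$, where $\rho_\varepsilon$ is a smooth probability density with compact support in $(0,\varepsilon)$. Then $W\ge V$ and
\begin{equation}\label{eq:W}
\delta W(x)\ge f(c,x)+(rx-c)W'(x)+\cL^\pi W(x),\qquad c\ge0,\quad 0\le\pi\le G(x).
\end{equation}
\end{lemma}

\pf Suppose that the one-sided derivatives $\zeta_\pm$ at $x$ differ, and let $\zeta$ be their midpoint. Lemma \ref{lem:visc}(ii) applies with slope $\zeta$ and every $\beta<0$.

Suppose first that $\sigma>0$ or $\int|z|n\,dz=\infty$. Then $\max_\pi J(x,\pi;\zeta,\beta)\to0$ as $\beta\to-\infty$. In the second case this is because the kink makes $J=-\infty$ for $\pi>0$. Hence $\delta V(x)\le p(x,\zeta)+rx\zeta$. Now use \eqref{eq:HJB} with $\pi=0$ at points tending to $x$ from either side. This gives $\delta V(x)\ge p(x,\zeta_\pm)+rx\zeta_\pm$, which contradicts the strict convexity of $p$.

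Otherwise, with $b=m-\int zn\,dz$, some $\pi$ satisfies
\[
\delta V(x)\le p(x,\zeta)+(rx+b\pi)\zeta+\int[V(x+\pi z)-V(x)]\,n\,dz .
\]
The integral is continuous in $(x,\pi)$. Using the position $\pi G(y)/G(x)$ in \eqref{eq:HJB} as $y\to x\pm$ gives the reverse inequality at $\zeta_\pm$. This is again a contradiction. So the concave function $V$ is differentiable, and hence $C^1$.

For \eqref{eq:W}, use the control $(c,\pi)$ in \eqref{eq:HJB} at almost every $x+s$. It is feasible there, and $f(c,x+s)\ge f(c,x)$ and $rsV'\ge0$. Integrate in $s$, and note that the singular part of $V''$ is nonpositive. \qed

Since $\cL^\pi W\le0$ for solvent $\pi<0$, inequality \eqref{eq:W} also covers short positions. Thus $W$ dominates the value with short sales. Letting $\varepsilon\to0$ proves the footnote in Section \ref{sec:model}.

From now on we drop $\zeta=V'(x)$ from $J$, and we also drop $\beta$ if $\sigma=0$. Define
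\[
K(x)=\delta V(x)-p(x,V'(x))-rxV'(x),\qquad D(x,h)=2V(x)-V(x+h)-V(x-h).
\]
The function $K$ is continuous and nonnegative, and \eqref{eq:HJB} reads $K=\max_\pi J$. The gap $D$ is positive for $h\ne0$ and increases with $|h|$. The function $c^*=I(x,V')$ is continuous and positive.

\begin{lemma}\label{lem:pert}
Let $x$ range over a compact subinterval of $\cO$, and let $0\le\pi\le G(x)$. Put
\[
\ell=G'(x)/G(x),\qquad h(y)=h\,(1+\ell(y-x)),\qquad\tilde\pi=(1-C_1h^2)\pi .
\]
For a suitable constant $C_1$, all small $|h|$ and all $d\in(0,1]$,
\begin{gather}
0\le\tilde\pi(1\pm\ell h)\le G(x\pm h),\label{eq:feas}\\
\int_{|\tilde\pi z|\ge d}D\big(x+\tilde\pi z,\,h(x+\tilde\pi z)\big)\,n\,dz\le Ch^2d^{-3}.\label{eq:far}
\end{gather}
The same holds for $x$ near $x_0$, with $\ell=0$, if $\pi\le G(x)/2$.
\end{lemma}

\pf Taylor's formula gives \eqref{eq:feas}. Near $x_0$, continuity of $G$ suffices.

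Every point $y=x+\tilde\pi z$ with $n(z)>0$ satisfies $|h(y)|\le\theta y$, where $\theta=C|h|\le1/2$. Indeed, if $G(x)=x/\kappa$ on the interval, then $h(y)=hy/x$. In the other cases $y$ is bounded away from zero. So the left side of \eqref{eq:far} is at most $Cd^{-3}\int_0^\infty D(y,\theta y)(1+y)^{-3}dy$.

Let $A$ be the measure $-V''$. Then $D(y,\theta y)=\int(\theta y-|s-y|)^+A(ds)$. By Fubini's theorem, the last integral is at most $C\theta^2\int s^2(1+s)^{-3}A(ds)$. This is finite, because $\int_{(0,1)}s\,A(ds)\le V(1)$ and $A([1,\infty))\le V'(1)$. \qed

We next compare three wealth levels under mirrored controls, in the manner of Krylov (1980). Consumption supplies the damping that makes the estimate local.

\begin{lemma}\label{lem:C11}
$V'$ is locally Lipschitz on $\cO$, and $K>0$ on all of $(0,\infty)$.
\end{lemma}

\pf Let $\bar x\in\cO$, or let $\bar x=x_0$ and $K(x_0)=0$. We show that $V'$ is Lipschitz near $\bar x$.

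In the second case we need a preliminary remark. For $x$ near $x_0$, $\beta\le0$ and $G(x)/2\le\pi\le G(x)$,
\[
J(x,\pi/2;\beta)\ge\tfrac12J(x,\pi;\beta)+\tfrac12\int D(x+\pi z/2,\pi z/2)\,n\,dz .
\]
By strict concavity and Fatou's lemma, the last term is bounded below by a positive constant. It therefore exceeds $K(x)$ near $x_0$. So whenever some $\pi$ satisfies $J(x,\pi;\beta)\ge K(x)$, some $\pi\le G(x)/2$ does. Lemma \ref{lem:pert} is thus available in both cases.

Choose a short interval $(x_1,x_2)\ni\bar x$ and a small $h_0>0$. Put
\[
d(x)=\frac{(x-x_1)(x_2-x)}{x_2-x_1},\qquad\Phi(x,h)=\frac{Mh^2}{d(x)^2},
\]
\[
D_\varepsilon(x,h)=2V(x)-W(x+h)-W(x-h).
\]
Then $D_\varepsilon\le D\le C_2|h|$ on $(x_1,x_2)\times[-h_0,h_0]$. Suppose that $D_\varepsilon-\Phi$ has a positive supremum on this set. For large $M$, it is attained at an interior point $(x,h)$ with
\begin{equation}\label{eq:hsmall}
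0<h<C_2d^2/M,\qquad d=d(x).
\end{equation}
All constants below are independent of $M$ and $\varepsilon$.

Let $T(y)=D_\varepsilon(y,h(y))$ and $\psi(y)=\Phi(y,h(y))$. Up to an additive constant, the function
\[
\phi(y)=\tfrac12\big[W(y+h(y))+W(y-h(y))+\psi(y)\big]
\]
touches $V$ from above at $x$. So does the tangent line. Lemma \ref{lem:visc}(ii) gives $\pi$ with $J(x,\pi;\beta)\ge K(x)$, where $\beta=\min\{\phi''(x),0\}$. By concavity in $\pi$, we have $J(x,\tilde\pi;\phi''(x))\ge K(x)-Ch^2$.

Let $c=c^*(x)$, and let $a>0$ be chosen below. Apply \eqref{eq:W} at $x\pm h$ with the controls $c\pm ah$ and $\tilde\pi(1\pm\ell h)$. After a jump $z$, these two wealth levels become $y\pm h(y)$, where $y=x+\tilde\pi z$. Subtract the two inequalities from twice the one at $x$. Since $\nabla D_\varepsilon=\nabla\Phi$ at $(x,h)$, we obtain
\begin{align*}
\delta D_\varepsilon\le{}&Ch^2+\big[2f(c,x)-f(c+ah,x+h)-f(c-ah,x-h)\big]\\
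&+(rx-c)\Phi_x+2(r-a)\Phi+m\tilde\pi\psi'(x)+\tfrac12\sigma^2\tilde\pi^2\psi''(x)\\
&+\int[T(x+\tilde\pi z)-T(x)-\tilde\pi z\psi'(x)]\,n\,dz .
\end{align*}

For $|y-x|\le d/2$ we have $T(y)-T(x)\le\psi(y)-\psi(x)$. On the same range, $|\psi'|\le C\Phi/d$ and $|\psi''|\le C\Phi/d^2$, where $\Phi=\Phi(x,h)$. These jumps therefore contribute at most $C\Phi/d^2$. For the larger jumps, use $T(x)>0$, the bound \eqref{eq:far}, and $\int_{|\tilde\pi z|>d/2}|\tilde\pi z|\,n\,dz\le C/d$. They contribute at most $Ch^2/d^3+C\Phi/d^2$.

Take $a=C_3/d^2$, with $C_3$ so large that all terms involving $\Phi$ sum to at most $-\Phi/d^2$. By \eqref{eq:hsmall}, $ah\le c/2$ for large $M$. The second difference of $f$ is then at most $C(1+a^2)h^2$. Thus
\[
0<\delta D_\varepsilon\le(C-M)h^2/d^4,
\]
which is false for large $M$. Letting $\varepsilon\to0$ gives $D\le\Phi$. So $V'$ is Lipschitz near $\bar x$.

It follows that $\cL^\pi V\ge m\pi V'-o(\pi)$ as $\pi\downarrow0$, uniformly at almost all points near $\bar x$. By \eqref{eq:HJB} and continuity, $K(\bar x)>0$. In particular, the case $K(x_0)=0$ cannot occur. \qed

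\step{Proof of Theorem \ref{thm:smooth}:} The first assertion follows from Lemmas \ref{lem:C1} and \ref{lem:C11}.

\step{Step 1: The case $\sigma>0$.} By Lemma \ref{lem:visc}(ii), every function touching $V$ from above at $x$ has second derivative at least $-m^2V'(x)^2/(2\sigma^2K(x))$. This bound is locally uniform on $(0,\infty)$. Hence $V$ is locally semiconvex, and $V'$ is locally Lipschitz, also at $x_0$. The function $J(x,\pi;0)$ is then jointly continuous. Almost everywhere, \eqref{eq:HJB} says that
\[
\tfrac12\sigma^2V''(x)=\min_{0<\pi\le G(x)}\frac{K(x)-J(x,\pi;0)}{\pi^2}.
\]
The quotient tends to infinity as $\pi\downarrow0$, locally uniformly in $x$. So the minimum is continuous, and $V\in C^2((0,\infty))$.

\step{Step 2: Setup for $\sigma=0$ and $\int n\,dz=\infty$.} On $\cO$, the function $J$ is jointly continuous and strictly concave in $\pi$. Thus \eqref{eq:HJB} holds at every point of $\cO$, and $\pi^*$ is unique and continuous. It is positive because $K>0$. Also, $c^*$ is locally Lipschitz.

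Fix $\bar x\in\cO$ and $\rho\le1$ such that $U=[\bar x-3\rho,\bar x+3\rho]\subset\cO$. Let $\bar A$ bound $A=-V''$ on $U$. For $h\ne0$ and $x\pm h\in U$, put
\begin{equation}\label{eq:Q}
Q(x,h)=\frac{D(x,h)}{h^2}=\int_{-1}^1(1-|t|)A(x+th)\,dt\in[0,\bar A].
\end{equation}
Let $\omega=\limsup Q-\liminf Q$ as $(x,h)\to(\bar x,0)$. We will show that $\omega=0$.

By infinite activity and lower semicontinuity, $n$ has a positive lower bound on some nondegenerate compact interval $Z\not\ni0$ on which $|z|\max_UG\le\rho/2$. Fix $0<\lambda\le1/(8\bar A)$. Take $0<z_0<\operatorname{dist}(0,Z)$, to be reduced in Step 4, and set
\[
\Sigma=\int_{|z|<z_0}z^2n\,dz,\qquad\Lambda=\int_{|z|\ge z_0}n\,dz,
\]
\[
b(x)=rx-c^*(x)+\Big(m-\int_{|z|\ge z_0}zn\,dz\Big)\pi^*(x).
\]

We work in the variables $\xi=(x,h,y,k)$. For a function $\phi$ of wealth, let $\bar\phi$ and $\check\phi$ be half the sum and half the difference of $\phi(y+k)$ and $\phi(y-k)$. Write $\bar\pi$ and $\check\pi$ when $\phi=\pi^*$. Define
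\[
\mathbf b=(b(x),0,\bar b,\check b),\qquad\mathbf e=(\pi^*(x),\pi^*(x)\ell h,\bar\pi,\check\pi),\qquad\eta=\check\pi/k,
\]
\[
\cM F=\mathbf b\cdot\nabla F+\int_{|z|<z_0}[\Delta F-z\,\mathbf e\cdot\nabla F]\,n\,dz,\qquad\Delta F=F(\xi+z\mathbf e)-F(\xi).
\]
Under $\cM$, each of $x$, $y+k$ and $y-k$ moves with its own optimal controls, and all three receive the same jumps. We have $|\check b|\le C(1+|\eta|)|k|$, but no bound on $\eta$.

Steps 3 and 4 concern points where $|x-\bar x|\le\rho$, $hk\ne0$, and $h$, $k$ and $x-y$ are small. The constants $C$ may depend on $\lambda$ and $z_0$.

\step{Step 3: Two inequalities for the gap.} Let $\pi=\pi^*(x)$. As in Lemma \ref{lem:C11}, $J(x,\tilde\pi)\ge K(x)-Ch^2$. Use the controls $c^*(x)$ and $\tilde\pi(1\pm\ell h)$ in \eqref{eq:HJB} at $x\pm h$, and subtract.

The quantities $D$, $hD_h$ and the second difference of $f$ are $O(h^2)$. By \eqref{eq:far}, so is the integral of the post-jump gap over $|z|\ge z_0$. In the remaining terms, replacing $\tilde\pi$ by $\pi$ costs $O(h^2)$, because $V'$ is Lipschitz on $U$. Hence
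\begin{equation}\label{eq:sub}
\cM[D(x,h)]\ge-Ch^2 .
\end{equation}

Next, use the optimal controls at $y\pm k$ and their average at $y$. The average is feasible because $G$ is concave. By the concavity of $f$,
\begin{equation}\label{eq:super0}
(\delta+\Lambda)D(y,k)\ge\cM[D(y,k)]+\int_{|z|\ge z_0}D\big(y+\bar\pi z,k(1+\eta z)\big)\,n\,dz .
\end{equation}
By \eqref{eq:Q}, the integral $\int_ZQ(y+\bar\pi z,k(1+\eta z))\,dz$ is an average over $t$ of
\[
\int_ZA\big(y+tk+(\bar\pi+t\check\pi)z\big)\,dz .
\]
These integrals have a positive lower bound, since $V'$ is strictly decreasing and $\pi^*$ is bounded away from $0$ on $U$. Also, $(1+\eta z)^2\ge\eta^2z^2/2-1$. It follows that
\begin{equation}\label{eq:super}
\cM[D(y,k)]\le(C-c_0\eta^2)k^2,
\end{equation}
where $c_0>0$ does not depend on $\lambda$ or $z_0$.

Finally, let $\mathcal E(u,v)=D\big(\frac{u+v}2,\frac{u-v}2\big)$, and define the penalty
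\[
P=h^2+\mathcal E(x,y+k)+\mathcal E(x,y-k).
\]
The argument for \eqref{eq:super0} applies to any two points that both move optimally. Therefore
\begin{equation}\label{eq:P}
\cM P\le CP .
\end{equation}
This estimate takes the place of Lipschitz continuity of $\pi^*$.

\step{Step 4: Inequalities for the quotient.} Write $Q_1=Q(x,h)$, $Q_2=Q(y,k)$ and $\Gamma_i=\int_{|z|<z_0}(\Delta Q_i)^2n\,dz$. These integrals are finite, since $Q$ is bounded and is $C^{1,1}$ locally off $\{h=0\}$. The product rule gives
\[
\frac{\cM[k^2Q_2]}{k^2}=\cM Q_2+\frac{2\check b}{k}Q_2+2\eta\int_{|z|<z_0}z\,\Delta Q_2\,n\,dz+\eta^2\int_{|z|<z_0}z^2(Q_2+\Delta Q_2)\,n\,dz .
\]
The last term lies in $[0,\eta^2\Sigma\bar A]$. The term before it has absolute value at most $\lambda\Gamma_2+\eta^2\Sigma/\lambda$. The same identity holds for $Q_1$, with $0$ in place of $\check b$ and the bounded number $\pi^*(x)\ell$ in place of $\eta$.

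Choose $z_0$ so that $\Sigma\le\lambda c_0/4$. Then \eqref{eq:sub} and \eqref{eq:super} give
\[
\cM Q_1\ge-C-\lambda\Gamma_1,\qquad\cM Q_2\le C-\tfrac12c_0\eta^2+\lambda\Gamma_2 .
\]
Put $Q^+=Q_1+2\lambda Q_1^2$ and $Q^-=Q_2-2\lambda Q_2^2$. Since $\cM[Q_i^2]=2Q_i\cM Q_i+\Gamma_i$ and $4\lambda Q_i\le1/2$, we obtain
\begin{equation}\label{eq:Qpm}
\cM Q^+\ge-C,\qquad\cM Q^-\le C-\tfrac14c_0\eta^2 .
\end{equation}

We also have
\begin{equation}\label{eq:log}
\cM\log|hk|\ge-C(1+\eta^2).
\end{equation}
To see this for $\log|k|$, note that $|\log|1+\eta z|-\eta z|\le\eta^2z^2$ when $|\eta z|\le1/2$. The remaining jumps contribute at most $C\eta^2\int_{|s|>1/2}\big|\log|1+s|-s\big|\,|s|^{-3}ds$ in absolute value, and this integral is finite. The term $\log|h|$ is treated in the same way.

\step{Step 5: Comparison.} On the set where $|x-\bar x|,|y-\bar x|\le2\rho$ and $0<|h|,|k|\le\rho$, consider
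\[
\Psi=Q^+-Q^--(2\bar A+1)\frac{(x-\bar x)^2}{\rho^2}-NP+\tau\log|hk| .
\]
The last three terms are nonpositive. For each integer $N\ge2$, we can choose $0<\tau\le1/N$ so that $\sup\Psi\ge\omega-2/N$. The logarithm ensures that the supremum is attained, say at $\xi_N$.

Since $Q^+-Q^-\le2\bar A$, at $\xi_N$ we have $|x-\bar x|\le\rho$ and $NP\le2\bar A+1$. By strict concavity, $h$, $k$ and $x-y$ tend to $0$ as $N\to\infty$. For large $N$, the point $\xi_N$ is interior. Moreover, $\xi_N+z\mathbf e$ lies in the domain for almost every $|z|<z_0$. By \eqref{eq:P}--\eqref{eq:log},
\[
\cM\Psi(\xi_N)\ge-C+\big(\tfrac14c_0-C\tau\big)\eta^2\ge-C,
\]
with $C$ independent of $N$.

On the other hand, $\nabla\Psi=0$ and $\Delta\Psi\le0$ at $\xi_N$. Let $n_\varepsilon=n\,\mathbf 1_{\{\varepsilon<|z|<z_0\}}$, and let $\Lambda_\varepsilon$ be its mass. Discard the smaller jumps, and discard the nonpositive terms of $\Psi$ after the jump. This gives
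\begin{equation}\label{eq:key}
-C\le\int(Q_1-Q_2)(\xi_N+z\mathbf e)\,n_\varepsilon\,dz+\Big(4\lambda\bar A^2-\omega+\frac2N\Big)\Lambda_\varepsilon .
\end{equation}

The function $F(u,\pi)=\int A(u+\pi z)\,n_\varepsilon\,dz$ is continuous for $\pi>0$ in the range used here. Indeed, $A$ is bounded, and translations and dilations are continuous in $L^1$. By \eqref{eq:Q}, the integral in \eqref{eq:key} equals
\[
\int_{-1}^1(1-|t|)\Big[F\big(x+th,\pi^*(x)(1+t\ell h)\big)-F\big(y+tk,\bar\pi+t\check\pi\big)\Big]dt .
\]
It tends to $0$ as $N\to\infty$, because $\pi^*$ is uniformly continuous on $U$.

Hence $(\omega-4\lambda\bar A^2)\Lambda_\varepsilon\le C$ for every $\varepsilon$. Since $\Lambda_\varepsilon\to\infty$, we get $\omega\le4\lambda\bar A^2$. As $\lambda$ was arbitrary, $\omega=0$.

So $Q$ has a limit at $(\bar x,0)$ for every $\bar x\in\cO$. This limit is continuous in $\bar x$ and equals $-V''$ almost everywhere. Since $V'$ is locally Lipschitz, $V\in C^2(\cO)$.

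\step{Step 6: The optimal policy.} By continuity, \eqref{eq:HJB} holds throughout $\cO$. The function $\cL^\pi V(x)$ is either strictly concave or strictly increasing in $\pi$. So $\pi^*$ is unique and continuous, and it is positive because $K>0$. The function $c^*=I(x,V')$ is $C^1$.

An optimal strategy exists by Proposition \ref{prop:basic}. Along any such strategy, dynamic programming shows that $e^{-\delta t}V(X_t)+\int_0^te^{-\delta s}f(c_s,X_s)\,ds$ is a martingale. Apply It\^o's formula from each rational time until $X$ leaves a compact subinterval of $\cO$. The drift must vanish. So the controls attain the maxima in \eqref{eq:HJB} almost everywhere on $\{X_{t-}\in\cO\}$. \qed

\step{Proof of Proposition \ref{prop:finite}:} We choose the value function first and then construct $f$. Let $\chi$ have compact support in $(0,\infty)$, be smooth away from $1$, and equal $-\frac12((x-1)^+)^2$ near $1$. For small $t\ge0$, the function $U=2\sqrt x+t\chi$ is increasing and strictly concave. It has $U'(1)=1$, and $U''$ jumps by $-t$ at $1$. With $b=m-\int zn\,dz>0$,
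\[
\cL^\pi U(x)=b\pi U'(x)+F(x,\pi)-U(x)\int n\,dz,\qquad F(x,\pi)=\int U(x+\pi z)\,n\,dz .
\]
The function $F$ is $C^2$ for $0<\kappa\pi<x$.

For $t=0$, the maximizer over $[0,x/\kappa]$ is $kx$. For small $t$, the maximizer $\hat\pi$ still equals $kx$ outside a fixed compact set. By the implicit function theorem, it is continuous and $C^1$ on each side of $1$, and $\hat\pi'\to k$ uniformly as $t\to0$. Set $g\equiv L=\hat\pi(1)$. The constrained maximizer is then $\pi^*=\min\{\hat\pi,L\}$. It switches only at $1$, and $x_0=\kappa L<1$.

Let $c_1=r+bL$ and $u(c)=2\sqrt{c_1c}$, so that $\max_c\{u(c)-c\zeta\}=c_1/\zeta$. Put
\[
H(x)=c_1/U'(x)+rxU'(x)+\cL^{\pi^*(x)}U(x).
\]
By the envelope theorem, $H$ is $C^2$ on each side of $1$, up to that point. It satisfies $|H^{(i)}(x)|\le Cx^{1/2-i}$ for $i=0,1,2$, uniformly in small $t$. The coefficient of $U''(x)$ in $H'(x)$ is $-c_1/U'(x)^2+rx+b\pi^*(x)$, which vanishes at $1$. Thus $H$ is $C^1$.

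Let $-j_t$ be the jump of $H''$ at $1$. It is continuous in $t$. At $t=0$ it arises only from the change in the slope of $\pi^*$ from $k$ to $0$, which gives $j_0=-k^2F_{\pi\pi}(1,k)>0$.

For small $t>0$, set $\delta=j_t/t$ and $v=\delta U-H$. The two jumps cancel, so $v$ is $C^2$. Since $\delta\to\infty$ as $t\to0$, we have $v>0$, $v'>0$, $v''<0$ and $\delta>r+m/\kappa$ for small $t$. Also, $v=O(\sqrt x)$. So $f=u+v$ satisfies Assumption \ref{as:utility}, and $U$ solves \eqref{eq:HJB}.

Returns have finite variation, so the change-of-variables formula applies to $U\in C^1$. The feedback controls are Lipschitz and $O(x)$, and $Ee^{-\delta T}\sqrt{X_T}\to0$. The usual verification argument gives $V=U$. \qed

\step{Proof of Theorem \ref{thm:corner}:}

\step{Part (a).} Step 1 above covers $\sigma>0$. Let $\sigma=0$, and assume \eqref{eq:stable}. Theorem \ref{thm:smooth} gives $V\in C^2(\cO)$. By \eqref{eq:HJB}, $\pi^*\ge K/(mV')$. Since $K(x_0)>0$, there is $\theta_0>0$ such that $\pi^*\ge\theta_0G$ at all $x\ne x_0$ near $x_0$.

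Let $v$ be the product of $V$ and a smooth cutoff that is compactly supported in $(0,\infty)$ and equals $1$ near $x_0$. Define
\[
\cL_\alpha v(x)=\int[v(x+s)-v(x)-sv'(x)]\,n_\alpha(s)\,ds .
\]
For $x\ne x_0$ near $x_0$ and $\theta_0G(x)\le\pi\le G(x)$, write $J(x,\pi)=\pi^\alpha\cL_\alpha v(x)+J_1(x,\pi)$. Split the jumps at a small $z_0$. By scaling, $J_1$ is the sum of three kinds of terms:
\begin{itemize}
\item constant multiples of $V(x)$ and $\pi V'(x)$;
\item the integral $\int_{|z|\ge z_0}V(x+\pi z)\,n\,dz$, which is Lipschitz in $(x,\pi)$ because $n\le C|z|^{-3}$ and $\int_0^\infty V'(y)(1+y)^{-2}dy<\infty$;
\item an integral of $\pi z\int_0^1[v'(x+t\pi z)-v'(x)]\,dt$ against a signed density with finite first absolute moment.
\end{itemize}
In the third term, the part with $|z|\ge z_0$ is a Lipschitz function plus a multiple of $\pi v'(x)$. Thus $J_1$ extends continuously to $x_0$, and it is $C^\beta$ whenever $v'$ is, for $0<\beta<1$.

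For $x\ne x_0$ near $x_0$, equation \eqref{eq:HJB} becomes
\begin{equation}\label{eq:frac}
\cL_\alpha v(x)=\min_{\theta_0\le\theta\le1}\frac{K(x)-J_1(x,\theta G(x))}{(\theta G(x))^\alpha}.
\end{equation}
Since $G$ is Lipschitz, the right side is continuous, and it is $C^\beta$ whenever $v'$ is.

As a distribution, $\cL_\alpha v=(e*v')'$, where $e(s)$ is a multiple of $|s|^{1-\alpha}$ on each half-line. The function $e*v'$ is continuous. So \eqref{eq:frac} holds in distributions across $x_0$.

The symbol of $\cL_\alpha$ is homogeneous of degree $\alpha$, and it is smooth and nonzero away from the origin. We can therefore apply local elliptic regularity in H\"older spaces (Taylor, 2011, Chapter 13, Section 8). It states that if $v$ has compact support and $\cL_\alpha v$ is locally $C^\beta$, with $0\le\beta<1$, then $v$ is locally $C^{\beta'}$ for every $\beta'<\alpha+\beta$.

Start from $\beta=0$. Each application raises the H\"older exponent of $v'$ by at least $(\alpha-1)/2$. After finitely many steps, $v\in C^2$ near $x_0$.

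\step{Part (b).} Dyadic summation in \eqref{eq:order}, together with $n\le C|z|^{-3}$, gives for all $s>0$
\begin{equation}\label{eq:mom}
\int_{|z|>s}n\,dz\le\frac Cs,\qquad\int_{|z|>s}|z|^{1/2}n\,dz\le\frac C{\sqrt s},\qquad\int_{|z|\le s}|z|^{3/2}n\,dz\le C\sqrt s .
\end{equation}

Suppose that $V$ is $C^2$ near $x_0$. Near $x_0$, the function $K$ is then $C^1$, equation \eqref{eq:HJB} holds everywhere, and $\pi^*$ is continuous. Let $Y>0$ be the left derivative of $J(x_0,\cdot)$ at $G(x_0)$.

For small $h>0$, write $\pi^*(x_0\pm h)=\bar\pi(1\pm\theta)$. Then $\theta\to0$ as $h\to0$. The corner of $G$ gives $\bar\pi\le G(x_0)-ah$, where $a=\frac12(1/\kappa-g'(x_0))>0$. By concavity, $J(x_0,\bar\pi)\le K(x_0)-Yah$.

Put $T(y)=D(y,h+\theta(y-x_0))$. Then
\begin{equation}\label{eq:kink}
\cL^{\bar\pi}T(x_0)=2J(x_0,\bar\pi)-K(x_0+h)-K(x_0-h)\le-2Yah+o(h).
\end{equation}

Now fix $M>0$. Continuity of $V''$ gives $T(x_0)=O(h^2)$ and $T'(x_0)=o(h)$. It also gives $T''=o(1)$ uniformly on $|y-x_0|\le\bar\pi Mh$. By \eqref{eq:order}, the jumps with $|z|\le Mh$ contribute $o(h)$ to $\cL^{\bar\pi}T(x_0)$. So do the drift and the compensator of the larger jumps. Since $T\ge0$, the remaining term is at least
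\[
-T(x_0)\int_{|z|>Mh}n\,dz\ge-Ch/M .
\]
For large $M$, this contradicts \eqref{eq:kink}.

\step{Part (c).} The integral in \eqref{eq:bold} is finite, because $n$ is bounded near $-\kappa$. By dominated convergence it tends to $0$ as $\gamma\uparrow1$. This proves the last assertion.

Comparison with the riskless problems at the rates $r$ and $r+m/\kappa$ gives
\[
\theta_0^{\gamma-1}\frac{x^\gamma}\gamma\le V(x)\le\theta_1^{\gamma-1}\frac{x^\gamma}\gamma,\qquad\theta_0=\frac{\delta-\gamma r}{1-\gamma},\quad\theta_1=\frac{\delta-\gamma(r+m/\kappa)}{1-\gamma}.
\]
Multiply $V$, $J$ and $K$ by $\theta_0^{1-\gamma}$, and let $w$ be the rescaled derivative of $V$. By concavity, $w(x)/x^{\gamma-1}\to1$ uniformly as $\delta\to\infty$. Hence $c^*(x)/(\theta_0x)\to1$ uniformly as well.

Suppose that $V$ is $C^2$ near $x_0$ along a sequence $\delta\to\infty$. Then $w$ is locally Lipschitz, and \eqref{eq:HJB} holds at every point. We derive a H\"older bound for $w$ that is uniform in $\delta$. The constants below do not depend on $\delta$.

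Let $U=(x_0/2,3x_0/2)$ and $d(x)=\operatorname{dist}(x,\partial U)$. Define the finite number
\[
H=\sup\Big\{\sqrt{d(x)/|x-y|}\;|w(x)-w(y)|:\ x\in U,\ 0<|x-y|\le d(x)/2\Big\}.
\]
For $u\in U$ and every $y>0$,
\begin{equation}\label{eq:hol}
|w(y)-w(u)|\le C(1+H)\sqrt{|y-u|/d(u)}+Cy^{\gamma-1}\mathbf 1_{\{y<x_0/4\}} .
\end{equation}
The last term is integrable. It concerns only wealth jumps of size at least $x_0/4$, whose density is bounded.

Let $s=|x-y|\le d(x)/2$ and $B=(1+H)/\sqrt{d(x)}$. For $\pi\le G(\min\{x,y\})$, we estimate $J(x,\pi)-J(y,\pi)$ using \eqref{eq:mom} and \eqref{eq:hol}.
\begin{itemize}
\item The jumps with $|z|\le s$ contribute at most $CB\sqrt s$ to each of the two terms.
\item By \eqref{eq:order}, the drift and the compensator of the larger jumps contribute at most $C|w(x)-w(y)|\le CB\sqrt s$.
\item Up to sign, the rest is $\int_x^y\int_{|z|>s}[w(u+\pi z)-w(u)]\,n\,dz\,du$. Its absolute value is at most $CB\sqrt s$.
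\end{itemize}
Moreover, $J_\pi(u,\pi)=mw(u)+\int z[w(u+\pi z)-w(u)]\,n\,dz$ is bounded by $CB$ at $u=x,y$, and $G$ is Lipschitz. Therefore $|K(x)-K(y)|\le CB\sqrt s$.

The definition of $K$ gives $K'=(\delta-r)w+(c^*-rx)w'$ almost everywhere. On $U$ we have $c^*-rx\ge\delta/C$ and $w'\le0$. Thus
\[
|w(x)-w(y)|\le Cs+C\delta^{-1}|K(x)-K(y)| .
\]
It follows that $H\le C+C(1+H)/\delta$. So $H$ stays bounded as $\delta\to\infty$.

By \eqref{eq:hol} and dominated convergence,
\[
J_\pi(x_0,x_0/\kappa)\longrightarrow x_0^{\gamma-1}\Big(m+\int z\,[(1+z/\kappa)^{\gamma-1}-1]\,n\,dz\Big)>0 .
\]
The constraint therefore binds strictly at $x_0$ for large $\delta$ in the sequence. This contradicts part (b). \qed

\end{document}
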